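# The Information Spectrum of a Stochastic Integrate-and-Fire Neural Encoding Model

Claude

*Autonomous unpublished manuscript*

We ask how much of the Fisher information about a neuron's input current survives when only spike times, and not the voltage, are recorded. The surviving fractions form a spectrum $1\ge\lambda_1\ge\lambda_2\ge\dots$. Consider any integrate-and-fire neuron with additive white noise, a finite threshold and reset, and a membrane current of finite mean square. We prove that $n\lambda_n\to 2\bar N/\pi$, where $\bar N$ is the expected number of spikes. For linear subthreshold dynamics we also prove a bound valid for all stimuli: at $\rho$ spikes per unknown parameter, the average surviving fraction is at most $(2+o(1))\rho\log(1/\rho)$ as $\rho\to0$, even if spike times are measured exactly. A leaky cell without aftercurrent attains this bound to leading order, provided the trial length and stimulus amplitude may be chosen freely.

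## 1 Introduction

Encoding models are usually written in terms of membrane currents and fitted to data that contain only spike times. The noisy integrate-and-fire model is a standard example. Paninski, Pillow and Simoncelli (2004) showed that its log-likelihood is concave in the parameters of the input current, so that hiding the voltage creates no local maxima in these parameters. Hiding the voltage must still cost some precision. The size of this cost depends on how strongly the likelihood is curved, and concavity alone does not tell us.

Some pieces of the answer are known. Fisher information has been studied for a constant input (Lansky et al., 2007), and for time-varying input to escape-noise models, which have no hidden voltage (Toyoizumi et al., 2006). The firing rate of a stationary leaky cell with white noise responds to frequency $\omega$ with a gain of order $\omega^{-1/2}$ (Brunel et al., 2001; Lindner and Schimansky-Geier, 2001). The associated coherence (Vilela and Lindner, 2009) measures what a linear readout recovers. These results leave open what the full likelihood can recover about a high-dimensional input, and how much a well-chosen stimulus can help.

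In this paper we answer both questions to leading order. Our first result is that the small eigenvalues of the Fisher information follow a universal law. For a hard threshold and white noise, the stimulus, leak, aftercurrent and subthreshold nonlinearity enter this law only through the expected spike count. Our second result is a sharp limit on stimulus design for cells with linear subthreshold dynamics. Log-concavity is the main tool in both proofs.

## 2 The Model

During a trial $[0,T]$, the voltage starts at $V_{reset}<1$ and obeys

$$dV=b(t)\,dt+dW, \tag{1}$$

where $W$ is a standard Brownian motion. When $V$ reaches 1, a spike is recorded and $V$ returns to $V_{reset}$. We write $S=\{t_i\}$ for the spike train, $\bar N$ for its expected size, and $a=1-V_{reset}$. The current $b(t)$ may be any function of $t$ and of the voltage trace up to $t$. Our one standing assumption is

$$\mathcal E\equiv E\int_0^T b(t)^2dt<\infty. \tag{2}$$

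The L-NLIF model of Paninski et al. (2004), a linear filter followed by a noisy leaky integrator, has

$$b(t)=-g(V(t)-V_{leak})+\vec k\cdot\vec x(t)+\sum_{t_j<t}h(t-t_j).$$

For bounded $\vec x$ and $h$, condition (2) follows from Gronwall's inequality. More generally, we call a neuron *linear* if $b(t)=-g(t)V(t)+I(t)$, where $g$ and $I$ depend only on time and on earlier spike times, and are bounded for each spike history. This includes the L-NLIF model and its conductance-based versions.

## 3 The Information Spectrum

Suppose we add a current $\theta u(t)$ to (1), with $u\in L^2[0,T]$, and try to estimate $\theta$ near zero with everything else known. Write $W(u)=\int u\,dW$, and $|u|$ for the $L^2$ norm. By Girsanov's theorem, the likelihood ratio of the voltage trace is $\exp(\theta W(u)-\theta^2|u|^2/2)$. An intracellular recording therefore has score $W(u)$ and Fisher information $|u|^2$.

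The likelihood ratio of the spike train is the conditional expectation of this expression given $S$. Its score and Fisher information are

$$Ku=E[W(u)\mid S],\qquad \langle u,Ju\rangle=E(Ku)^2.$$

Thus $0\le J\le1$, and the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $J$ are the efficiencies of extracellular relative to intracellular recording.

Let $r(t)$ be the mean firing rate, so that $\int_0^T r=\bar N$. Define the causal filter

$$\kappa(s)=\sqrt{\frac{2}{\pi s}},\qquad 0<s<T.$$

**Theorem 1.** *For every neuron satisfying (1) and (2), the operator $J$ is compact and*

$$\lim_{n\to\infty}n\lambda_n=\frac2\pi\,\bar N.$$

*Moreover, there is a Hilbert–Schmidt operator $R$ such that, for all $u$,*

$$\left|\langle u,Ju\rangle^{1/2}-\Big(\int_0^T r(t)\,(\kappa*u)(t)^2\,dt\Big)^{1/2}\right|\le\|Ru\|. \tag{3}$$

The integral in (3) is the Fisher information of a Poisson neuron with rate $r\exp(\theta\,\kappa*u)$. At fine time scales, then, all these cells are as informative as a linear-nonlinear-Poisson cell with one particular filter.

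The proof (Appendix A) starts from the cell with $b=0$, where $\kappa$ is the singular part of the mean noise preceding a spike. Concavity of that cell's log-likelihood implies that a change of law with finite relative entropy can move the mean noise only by a square-integrable amount. Since $\kappa$ just fails to be square-integrable, it dominates all such corrections. Concavity for the simplest cell thus controls every other cell, whether or not the other cell's log-likelihood is concave.

## 4 Optimal Stimuli and Time Rescaling

Theorem 1 fixes the stimulus and then lets $n$ grow. An experimenter interested in $d$ parameters could instead adapt the stimulus to $d$. A spike time is a real number, so it is conceivable that a strong enough stimulus could make one spike report on all $d$ parameters. For linear cells this is impossible.

**Theorem 2.** *There is an absolute constant $C$ such that, for every linear neuron, every $d\ge1$, and every $\rho\le1/16$ with $\bar N\le\rho d$,*

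$$\lambda_d\le\frac1d\sum_{n=1}^d\lambda_n\le2\rho\log\frac1\rho+C\rho\log\log\frac1\rho. \tag{4}$$

The bound does not involve the trial length, the cell's parameters, or the amplitude of the stimulus. Its leading constant cannot be improved.

**Theorem 3.** *Fix an L-NLIF cell with $g>0$ and $h=0$. There are $\rho_0>0$ and $C$ such that, for every $d\ge1$ and $0<\rho\le\rho_0$, some trial length and some bounded stimulus current give $\bar N\le\rho d$ and*

$$\lambda_d\ge2\rho\log\frac1\rho-C\rho\log\log\frac1\rho.$$

The best possible value of $\lambda_d$ therefore exceeds the fixed-stimulus asymptote $2\bar N/(\pi d)$ by a factor of about $\pi\log(d/\bar N)$. The stimulus in Theorem 3 holds the cell far below threshold, except for $d$ brief probes that each evoke a spike with probability about $\rho$ (Appendix C).

The proof of Theorem 2 (Appendix B) uses time rescaling, which is more familiar as a goodness-of-fit test (Brown et al., 2002; Paninski et al., 2004). We divide the possible times of the next spike into bins of equal probability $\delta$. The identity of the bin carries total Fisher information at most $2\log(1/\delta)$. We then show that the exact time within the bin adds only $O(\delta\log^4(e/\delta))$ in any one direction, whatever the input. Taking $\delta$ slightly smaller than $\rho$ makes this remainder negligible.

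## 5 Consequences for Estimation

### 5.1 Repeated stimuli

Suppose the unknown part of the current lies in a $d$-dimensional subspace $U$, and we observe $M$ independent trials with $\bar N>0$. Let $J_U$ be the compression of $J$ to $U$. With the voltage, the Cramér–Rao bound on the integrated squared error of an unbiased estimate is $d/M$. With spikes alone, the min-max principle and Theorem 1 show that the bound is

$$\frac1M\operatorname{tr}J_U^{-1}\ \ge\ \frac1M\sum_{n\le d}\frac1{\lambda_n}\ \sim\ \frac\pi4\,\frac{d^2}{M\bar N}\qquad(d\to\infty).$$

Equality holds when $U$ is the leading eigenspace. Since $M\bar N$ is the expected total spike count, the number of spikes needed for a given error grows at least quadratically in $d$. For linear cells and arbitrary stimuli, Theorem 2 and the Cauchy–Schwarz inequality give the lower bound $(1-o(1))\,d^2/(2M\bar N\log(d/\bar N))$ as $d/\bar N\to\infty$.

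### 5.2 White noise stimuli

Now drive an L-NLIF cell with $d$ frames of non-repeating spatiotemporal Gaussian white noise, each of duration $\Delta$. Take a spatial pattern orthogonal to every temporal slice of the true kernel $\vec k$, and consider its coefficient at any one lag. When there are many more pixels than lags, such coefficients account for almost all dimensions of the kernel.

The regressor $u$ for this coefficient is constant on frames. Its values are i.i.d., centered, of variance $c^2$, and independent of the current that drives the cell. The spikes therefore carry information $c^2\Delta\,E\operatorname{tr}J_U$, where $U$ is the space of frame-wise constant functions. The voltage carries $c^2\Delta d$.

By the concave form (12) of Theorem 2 and Jensen's inequality, the ratio obeys the bound in (4) whenever the mean number of spikes per frame is at most $\rho\le1/16$. This holds at every contrast.

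## 6 Discussion

We have determined the asymptotic information spectrum of white-noise integrate-and-fire cells and, for linear cells, the best efficiency attainable with few spikes per parameter.

The closest precursors of Theorem 1 are the response calculations cited in section 1 and the square-root singularity of the spike-triggered average (Paninski, 2006; Badel et al., 2006). For a stationary leaky cell, one could guess the constant $2/\pi$ from the coherence by counting Fourier modes. Coherence bounds the Fisher information only from below, however. Theorem 1 shows that no nonlinear use of the spike train improves the constant, and it requires neither stationarity nor linearity.

The closest precursor of Theorem 2 is the result of Barnes et al. (2020) that a $k$-bit summary of a Gaussian vector carries total Fisher information $O(k)$ about its mean. Our treatment of the bin identity is their argument. The new step is the control of the infinitely many remaining bits. The spike train of a linear cell is also an instance of Gaussian data coarsened by a convex partition (Fotakis et al., 2021; Kalavasis et al., 2026). Convexity alone cannot give (4), since the partition into single points is convex and loses nothing.

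Theorem 1 gives no rate of convergence, and Theorem 3 shows that the convergence is not uniform over stimuli. The theorem also depends on white noise and a finite threshold. Colored noise and smooth spike initiation both change the high-frequency response (Brunel et al., 2001; Fourcaud-Trocmé et al., 2003). In models with a steep spike onset and a distant cutoff, we therefore expect the law to set in only at very large $n$. The spectrum under colored noise remains open.

## Appendix A: Proof of Theorem 1

Throughout, $C$ denotes an absolute constant that may change from line to line, and $H$ denotes relative entropy. We use the entropy inequality

$$E_QF\le H(Q|P)+\log E_Pe^F \tag{5}$$

and its consequence, for any event $A$ of positive probability,

$$|E[W(u)\mid A]|\le|u|\sqrt{2\log(1/P(A))}. \tag{6}$$

We also use three known theorems.

* Integrating variables out of a log-concave function, against Lebesgue or Gaussian measure, preserves log-concavity (Prékopa, 1973; Bogachev, 1998).
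* For adapted $b$, the law of $W+\int b$ has entropy at most $\frac12E\int b^2$ relative to Wiener measure (Föllmer, 1985; Lehec, 2013).
* If $r\ge0$ is a function on a circle with $\int r\log(e+r)<\infty$, then $r^{1/2}(1-\partial^2)^{-1/4}$ is compact, and its singular values satisfy $ns_n^2\to\pi^{-1}\int r$ (Sukochev and Zanin, 2021, Theorems 1.2 and 1.3 in dimension one).

Hilbert–Schmidt (HS) operators have $s_n=o(n^{-1/2})$. By Ky Fan's inequality, adding one does not change $\lim ns_n^2$.

We recognize HS operators as follows. Suppose that a linear map $L$ into an $L^2$ space satisfies $|Lu|\le Z|u|$ almost everywhere for each step function $u$, where $Z\in L^2$ does not depend on $u$. Applying this to rational combinations of the Haar basis $(e_n)$ gives $\sum_n(Le_n)^2\le Z^2$. Hence $L$ is HS.

Put $X(t)=W(t)+\int_0^tb$. Then $t_i$ is the first time that $X$ reaches $ia$, so $\bar N\le E\max X/a<\infty$. The cell with $b=0$ corresponds to Wiener measure for $X$.

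**Lemma 1.** *Let $\nu$ be Wiener measure on $[0,t]$, $t\le T$, conditioned either to reach $a$ first at time $t$ or to stay below $a$. For every step function $u$,*

$$\log E_\nu e^{X(u)}\le E_\nu X(u)+|u|^2/2. \tag{7}$$

*In the first case $E_\nu X(u)=\int_0^tu(t-s)m'(s)\,ds$, where $|m'(s)-\kappa(s)|\le C(a/t+1/a)$.*

*Proof.* Let $0=s_0<\dots<s_n=t$, with $n\ge2$, include the breakpoints of $u$. Put $\Delta_j=s_j-s_{j-1}$ and $y_j=a-X(s_j)$. By the reflection principle, staying below $a$ during step $j$ multiplies the Gaussian transition density by $1-\exp(-2y_{j-1}y_j/\Delta_j)$. This factor is log-concave on the positive quadrant, because $\sqrt{yy'}$ is concave and $\log(1-e^{-z^2})$ is concave and increasing for $z>0$. For first passage at $t$, we set $y_n=0$ and replace the last factor by $y_{n-1}/\Delta_n$.

The vector $z$ of normalized increments therefore has density $e^{-|z|^2/2}w(z)$, on $\mathbb R^n$ or on a hyperplane, with $w$ log-concave. Write $X(u)=v\cdot z$, where $|v|=|u|$. By Prékopa's theorem,

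$$e^{-\theta^2|u|^2/2}E_\nu e^{\theta X(u)}=\int e^{-|z-\theta v|^2/2}w(z)\,dz$$

is log-concave in $\theta$. Its logarithm lies below the tangent at zero, which gives (7).

In the first-passage case, the same densities show that $a-X(t-s)$ has density proportional to $y\sinh(\mu y/\sigma^2)e^{-y^2/2\sigma^2}$, with $\mu=as/t$ and $\sigma^2=s(1-s/t)$. This is the law of $|\mu e+\sigma G|$, where $e$ is a unit vector and $G$ is standard Gaussian in $\mathbb R^3$ (cf. Williams, 1974). Let $m(s)$ be its mean. Since the Laplacian of $|x|$ is $2/|x|$,

$$m'(s)=\frac at\,\partial_\mu E|\mu e+\sigma G|+\Big(1-\frac{2s}t\Big)\frac{\operatorname{erf}(\mu/(\sqrt2\sigma))}{\mu}.$$

The first term is at most $a/t$ in absolute value. For $s\ge t/2$, the second is at most $2/a$ in absolute value, and $\kappa(s)\le C/\sqrt t$. For $s\le t/2$, we have

$$\Big|\frac{\operatorname{erf}(\mu/(\sqrt2\sigma))}\mu-\frac{\sqrt{2/\pi}}\sigma\Big|\le\frac{C\mu}{\sigma^2}\le\frac{Ca}t,\qquad\Big|\frac{1-2s/t}\sigma-\frac1{\sqrt s}\Big|\le\frac C{\sqrt t},$$

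the first because $|\operatorname{erf}(z)/z-2/\sqrt\pi|\le Cz$. Finally, $2/\sqrt t\le a/t+1/a$. □

Combining (5) with (7) and optimizing over multiples of $u$, as in Bobkov and Götze (1999), we obtain

$$|E_QX(u)-E_\nu X(u)|\le|u|\sqrt{2H(Q|\nu)}. \tag{8}$$

Both (7) and (8) extend to concatenations of independent pieces of the two types in Lemma 1.

*Proof of Theorem 1.* Put $t_0=0$ and $B_i=(t_{i-1},t_i\wedge T]$, and let $\tau_i$ be the length of $B_i$. Quantities indexed by an interval that does not begin before $T$ are zero. Let $\mathcal F_t$ be the filtration of $X$.

**Comparison with $b=0$.** Under Wiener measure and given $S$, the pieces of $X$ on the intervals $B_i$ are independent, with the laws in Lemma 1. Let $\zeta_i(u)$ be the corresponding conditional mean of $X(u1_{B_i})$.

Let $H_S$ be the entropy of the true conditional law of $X$ given $S$, relative to the Wiener conditional law. The chain rule gives $EH_S\le\mathcal E/2$. Since $W(u)=X(u)-\int ub$, inequality (8) yields

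$$\Big|Ku-\sum_i\zeta_i(u)\Big|\le Z|u|,\qquad Z=\sqrt{2H_S}+E\Big[\int_0^T b^2\,\Big|\,S\Big]^{1/2},\qquad EZ^2\le4\mathcal E.$$

**Orthogonalization.** Define

$$\xi_i(u)=E\big[W(u1_{B_i})\mid\mathcal F_{t_{i-1}},\,t_i\wedge T\big].$$

Repeat the preceding argument conditionally on $\mathcal F_{t_{i-1}}$, with $b$ switched off after $B_i$. It gives

$$|\xi_i(u)-\zeta_i(u)|\le Z_i|u1_{B_i}|,\qquad EZ_i^2\le4E\int_{B_i}b^2.$$

Hence $|Ku-\sum_i\xi_i(u)|\le\big(Z+(\sum_iZ_i^2)^{1/2}\big)|u|$, and $K-\sum_i\xi_i$ is HS.

The $\xi_i(u)$ are martingale differences, so they are orthogonal. Thus $\sum_i\xi_i(u)$ has the same norm as $K_1u=(\xi_i(u))_i$, regarded as an element of $L^2(\Omega\times\mathbb N)$.

**The singular part.** Identify the endpoints of $[-T,T]$ to form a circle. Extend $\kappa$ and $r$ by zero, and let $K_1$ ignore the values of $u$ at negative times. Define

$$K_0u=\big((\kappa*u)(t_i)\,1_{t_i\le T}\big)_i.$$

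For a completed interval, Lemma 1 gives

$$|\zeta_i(u)-(\kappa*u)(t_i)|^2\le C\Big(\frac{a^2}{\tau_i}+\frac{\tau_i}{a^2}+\log\frac T{\tau_i}\Big)|u|^2\le\frac{C_{a,T}}{\tau_i}|u|^2.$$

The logarithm accounts for the part of $\kappa$ beyond lag $\tau_i$. For the final, incomplete interval, (6) gives $|\zeta_i(u)|\le C_{a,T}|u|$.

If $\tau$ is the Wiener passage time to $a$, then $a^2/\tau$ is $\chi^2_1$, so $Ee^{a^2/(4\tau)}=\sqrt2$. Applying (5) conditionally on each $\mathcal F_{t_{i-1}}$, again with $b$ switched off after $B_i$, and summing gives

$$E\sum_{t_i\le T}\frac{a^2}{4\tau_i}\le\frac{\mathcal E}2+(\bar N+1)\log\sqrt2<\infty.$$

It follows that $K_1-K_0$ is HS.

**The firing rate.** The mean measure of $S$ has a density $r$, because the law of $X$ is absolutely continuous with respect to Wiener measure. Therefore $\|K_0u\|^2=\int r\,(\kappa*u)^2$.

Under Wiener measure, $S$ is a renewal process. Its renewal density $\sum_iia(2\pi s^3)^{-1/2}e^{-i^2a^2/2s}$ is bounded on $(0,T]$ by some $c$. For bounded $w\ge0$, expanding the product shows that $\prod_i(1+w(t_i))$ has Wiener expectation at most $\exp(c\int w)$. Apply (5) to the logarithm of this product, with $w=\min(r,n)$, and let $n\to\infty$. We obtain

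$$\int r\log(1+r)\le\mathcal E/2+c\bar N<\infty.$$

**The spectrum.** The Fourier multiplier of convolution with $\kappa$ is

$$\hat\kappa(\omega)=\int_0^T\kappa(s)e^{-i\omega s}ds=\sqrt{2/(i\omega)}+O(1/|\omega|).$$

So $|\hat\kappa(\omega)|-\sqrt2(1+\omega^2)^{-1/4}$ is square-summable over the frequencies of the circle. A square-summable multiplier followed by multiplication by $r^{1/2}\in L^2$ is HS. The phase of $\hat\kappa$ is a unitary factor and does not affect singular values.

By the theorem of Sukochev and Zanin, $K_0$ is therefore compact, with $ns_n(K_0)^2\to2\bar N/\pi$. The two HS comparisons carry this limit over to $K$, and $\lambda_n=s_n(K)^2$. They also give (3), with $R$ equal to $\sqrt2$ times the direct sum of the two HS differences. □

## Appendix B: Proof of Theorem 2

We first treat one interspike interval of a linear neuron, conditionally on the earlier spikes. After a shift of time, $V$ starts at time 0 and has bounded deterministic coefficients $g(t)$ and $I(t)$. We still call the horizon $T$.

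Let $\tau$ be the next spike time, with $\tau=\infty$ if there is none by $T$. By Girsanov's theorem, $\tau$ has no atoms in $[0,T]$, and $0<P(\tau\le T)<1$. Put $\xi(u)=E[W(u)\mid\tau]$. Noise arriving after $\tau$ contributes nothing to this expectation.

**Lemma 2.** *Let $u$ be supported in $[0,s]$. Let $A_1,A_2,\dots$ be disjoint intervals in $(s,T]$, listed in increasing order, with $P(\tau\in A_j)=\delta>0$. Put $\alpha_j=E[W(u)\mid\tau\in A_j]$. Then*

$$\sum_j|\alpha_{j+1}-\alpha_j|\le C|u|\log(e/\delta).$$

*Proof.* We may assume $s>0$. Put $\psi(x)=E[W(u)\mid V(s)=x,\ \tau>s]$. We bound the variation of $\psi$, and then transfer the bound to the $\alpha_j$.

Let $P_\theta(x)$ be the density of $V(s)$ on the event $\{\tau>s\}$ under the input $I+\theta u$. Without the threshold, and given $V(s)=x$, the voltage path is a fixed centered Gaussian bridge plus a function affine in $(x,\theta)$. Staying below threshold is a convex constraint, jointly in the bridge and $(x,\theta)$. The unconstrained density of $V(s)$ is also log-concave in $(x,\theta)$. By Prékopa's theorem, $f(x,\theta)=\log P_\theta(x)$ is jointly concave. It is finite for $x<1$.

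For $x<y<1$, concavity gives

$$f(x,\theta)+f(y,-\theta)\le2f\big(\tfrac{x+y}2,0\big).$$

Girsanov's theorem and Jensen's inequality give, for almost every $x$ and all rational $\theta$,

$$f(x,\theta)\ge f(x,0)+\theta\psi(x)-\theta^2|u|^2/2.$$

Let $f'$ be the right derivative of $f(\cdot,0)$. Combining the two inequalities,

$$\theta(\psi(x)-\psi(y))-\theta^2|u|^2\le 2f\big(\tfrac{x+y}2,0\big)-f(x,0)-f(y,0)\le\tfrac12(y-x)(f'(x)-f'(y)).$$

Optimizing over $\theta$ yields

$$|\psi(y)-\psi(x)|\le|u|\sqrt{2(y-x)(f'(x)-f'(y))}. \tag{9}$$

In particular, $\psi$ has a continuous version, for which (9) holds everywhere. Summing (9) over a partition and applying Cauchy–Schwarz shows that its right side also bounds the total variation of $\psi$ on $[x,y]$.

Let $x_q$ be the $q$-quantile of $V(s)$ given $\tau>s$, and let $\gamma(q)$ be the conditional density at $x_q$. The right derivative of $\gamma$ is $f'(x_q)$, so $\gamma$ is positive and concave on $(0,1)$. Hence $|f'(x_q)|\le\gamma(q)/\min(q,1-q)$.

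Consider a quantile block $[\epsilon,2\epsilon]$ or $[1-2\epsilon,1-\epsilon]$, with $\epsilon\le1/4$. On this block, concavity gives $\max\gamma\le2\min\gamma$. The corresponding voltage interval has length at most $\epsilon/\min\gamma$, and $f'$ changes across it by at most $2\max\gamma/\epsilon$. By (9), the variation of $\psi$ there is at most $\sqrt8\,|u|$.

Let $\Psi(x)$ be the variation of $\psi$ between the median and $x$, taken negative below the median. Adding up dyadic blocks gives

$$|\Psi(x_q)|\le C|u|\log\frac1{\min(q,1-q)}.$$

Given $\tau>s$, the quantile $q$ of $V(s)$ is uniform, and $\min(q,1-q)^{-1/2}$ has mean $2\sqrt2$. Let $\nu_j$ be the law of $V(s)$ given $\tau\in A_j$. Under $\nu_j$, this mean is at most $2\sqrt2/\delta$. Jensen's inequality now gives

$$\nu_j(|\Psi|)\le C|u|\log(e/\delta). \tag{10}$$

It remains to show that the $\nu_j$ decrease stochastically. We use the switching argument of Karlin and McGregor (1959). Let $p_j(x)$ be the probability of next firing in $A_j$, starting from voltage $x$ at time $s$. Run independent copies from $x<y$. If the lower copy fires in $A_j$ and the upper copy in $A_{j+1}$, the paths must meet before either fires. Exchanging them at their first meeting preserves their joint law. Hence

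$$p_j(x)p_{j+1}(y)\le p_j(y)p_{j+1}(x).$$

Since $\nu_j(dx)\propto P_0(x)p_j(x)\,dx$, the law $\nu_j$ dominates $\nu_{j+1}$ in likelihood ratio, and therefore stochastically.

By the Markov property, $\alpha_j=\nu_j(\psi)$. Both $\Psi+\psi$ and $\Psi-\psi$ are nondecreasing, so $|\alpha_{j+1}-\alpha_j|\le\nu_j(\Psi)-\nu_{j+1}(\Psi)$. The sum telescopes, and (10) completes the proof. □

For $x\ge1$, put

$$\Phi(x)=2\log x+8\log(1+\log x)+C,$$

where $C>0$ will be enlarged as needed. This function is increasing and concave, and $\Phi(xy)\le\Phi(x)+10\log y$ for $y\ge1$. Let $u_1,\dots,u_d$ be restrictions of orthonormal functions to the present time window, so that $|\sum c_nu_n|^2\le\sum c_n^2$.

**Lemma 3.** *Let $A=(s,s']\subset(0,T]$ have $p=P(\tau\in A)>0$, and put $D_A=\int_0^{s'}\sum_nu_n^2$. Then*

$$\sum_nE[\xi(u_n)^2;\,\tau\in A]\le p\,\Phi\Big(\frac{1+D_A}p\Big).$$

*Proof.* Bisect $A$ repeatedly into intervals of equal probability. The nodes at depth $\ell$ of the resulting binary tree have probability $\delta_\ell=p2^{-\ell}$. Define

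$$\alpha_F(u)=E[W(u)\mid\tau\in F],\qquad Q_\ell(u)=\delta_\ell\sum_{F\text{ at depth }\ell}\alpha_F(u)^2.$$

By martingale convergence, $Q_\ell(u)\to E[\xi(u)^2;\tau\in A]$. If $\Delta_F(u)$ denotes the difference of $\alpha(u)$ between the two children of $F$, then

$$Q_\ell(u)-Q_{\ell-1}(u)=\frac{\delta_\ell}2\sum_{F\text{ at depth }\ell-1}\Delta_F(u)^2.$$

The quantity $\Delta_F(u)$ depends only on $u$ up to the right endpoint of $F$. As in the Rademacher–Menshov inequality, split this time range into at most $\ell+1$ pieces $B$. These are the interval $[0,s]$, the left siblings of $F$ and of its ancestors, and $F$ itself. Then

$$\Delta_F(u)^2\le(\ell+1)\sum_B\Delta_F(u1_B)^2.$$

For $B=F$, inequality (6) bounds the summand by $8|u1_F|^2\log(1/\delta_\ell)$. For a fixed piece $B$ of either other kind, apply Lemma 2 to the depth-$\ell$ nodes that follow $B$. This gives

$$\sum_{F\text{ after }B}\Delta_F(u1_B)^2\le\Big(\sum_{F\text{ after }B}|\Delta_F(u1_B)|\Big)^2\le C|u1_B|^2\log^2(e/\delta_\ell).$$

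Pieces at the same depth are disjoint, and $\ell+1\le C\log(e/\delta_\ell)$. Summing over pieces therefore gives

$$Q_\ell(u)-Q_{\ell-1}(u)\le C\delta_\ell\log^4(e/\delta_\ell)\,|u1_{[0,s']}|^2.$$

Now fix a depth, and let $\delta$ be the probability of its nodes. Applying (6) to linear combinations of the $u_n$ shows that $\sum_n\alpha_F(u_n)^2\le2\log(1/\delta)$ for each such node. Adding the increments from all greater depths, we find

$$\sum_nE[\xi(u_n)^2;\tau\in A]\le2p\log(1/\delta)+CD_A\,\delta\log^4(e/\delta).$$

Put $x=(1+D_A)/p$ and $y=x(1+\log x)^4$. Since $1/y\le p$, we can choose the depth so that $1/(2y)<\delta\le1/y$. The first term is then at most $2p\log(2y)$, and the second is at most $Cp$. □

*Proof of Theorem 2.* We continue with one interval. Put

$$p=P(\tau\le T),\qquad D=E\int_0^{\tau\wedge T}\sum_nu_n^2.$$

Cut $(0,T]$ at the times when $P(\tau>t)$ first equals $1/2,1/4,\dots$. Call the resulting intervals $A_m$, put $w_m=P(\tau\in A_m)/p$, and discard any with $w_m=0$. The survival probability is at least $2^{-m}$ until the end of $A_m$, so $D_{A_m}\le2^mD$. Also $w_m\le2^{1-m}$, because there is more than one interval only if $p>1/2$. Lemma 3 gives

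$$\sum_nE[\xi(u_n)^2;\tau\le T]\le p\,\Phi\Big(\frac{1+D}p\Big)+10p\sum_mw_m\log\frac{2^m}{w_m},$$

and the last sum is bounded by an absolute constant. By (6), the event $\tau=\infty$ contributes at most $2(1-p)\log\frac1{1-p}\le2p$. After enlarging the constant in $\Phi$, we have

$$\sum_nE\,\xi(u_n)^2\le p\,\Phi\Big(\frac{1+D}p\Big). \tag{11}$$

Return to the whole trial, and let $u_1,\dots,u_d$ be leading orthonormal eigenvectors of $J$. In a linear neuron, the evolution after $t_i$ depends on the past only through $t_1,\dots,t_i$. Hence $Ku=\sum_i\xi_i(u)$ exactly, with the orthogonal terms $\xi_i$ of Appendix A.

Apply (11) to each interval, conditionally on the earlier spikes, and call its parameters $p_i$ and $D_i$. The intervals tile $[0,T]$, and there is one more interval than there are spikes. Summing over the intervals that begin before $T$,

$$E\sum_ip_i=\bar N,\qquad E\sum_i(1+D_i)=\bar N+1+d.$$

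Jensen's inequality, with weights $p_i/\bar N$, gives $\sum_{n\le d}\lambda_n\le\bar N\,\Phi(1+2d/\bar N)$.

The function $\rho\mapsto\rho\,\Phi(1+2/\rho)$ is concave and positive on $(0,\infty)$, and hence nondecreasing. So for every $\rho\ge\bar N/d$,

$$\frac1d\sum_{n\le d}\lambda_n\le\rho\,\Phi(1+2/\rho). \tag{12}$$

For $\rho\le1/16$ this implies (4). □

## Appendix C: Proof of Theorem 3

*Proof.* Put $\sigma^2=1/(2g)$ and $Y(t)=\int_0^te^{-g(t-s)}dW(s)$. Then

$$V(t)=V_0(t)+Y(t)-a\sum_{t_i\le t}e^{-g(t-t_i)},$$

where $V_0$ is the voltage without noise or resets. Every Lipschitz $V_0$ with $V_0(0)=V_{reset}$ is produced by a bounded stimulus current. For $z>0$, $L>2$ and large $\Lambda$, take $T=(d+1)L$ and

$$V_0(t)=\max\Big\{V_{reset}-\Lambda t,\ \max_{1\le j\le d}\big(1-z\sigma-\Lambda|t-jL|\big)\Big\}.$$

Let $Y^*=\max_{[0,T]}|Y|$. Since $V_0\le1$, a window of length $1/g$ contains at most $1+eY^*/a$ spikes. The spike count thus has an integrable bound independent of $\Lambda$.

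Let $\Lambda\to\infty$. Almost surely, all spikes eventually lie within $Y^*/\Lambda$ of the probe times $jL$. In such a window, $Y$ and each existing reset term are constant up to $o(1)$, while $V_0$ rises continuously to $1-z\sigma$. By induction on $j$, the number of spikes at probe $j$ converges almost surely to

$$n_j=\#\Big\{l\ge0:\ Y(jL)-a\sum_{i<j}n_ie^{-g(j-i)L}>z\sigma+la\Big\}.$$

Ties have probability zero, since the inner sum takes countably many values.

Let $\varphi$ be the standard normal density, and put $p=\int_z^\infty\varphi$. Because $\operatorname{Var}Y(jL)\le\sigma^2$, dominated convergence gives

$$\lim_{\Lambda\to\infty}\bar N\le d\sum_{l\ge0}\int_{z+la/\sigma}^\infty\varphi\le\frac{dp}{1-e^{-za/\sigma}}. \tag{13}$$

Let $u_j$ be the function $e^{-g(jL-t)}$ on $((j-1)L,jL]$, zero elsewhere, normalized to unit length. The variables $G_j=W(u_j)$ are independent standard normals. As $L\to\infty$, both $Y(jL)-\sigma G_j$ and the reset sum in $n_j$ tend to zero in probability. So if $\beta_j$ indicates a spike within unit distance of $jL$, then $P(\beta_j\ne1_{G_j>z})\to0$ as first $\Lambda\to\infty$ and then $L\to\infty$.

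For a unit vector $c$, put $u=\sum c_ju_j$ and $F=\sum c_j(\beta_j-p)$. Since $F$ is a function of $S$, Cauchy–Schwarz gives

$$\langle u,Ju\rangle\ge\frac{(E[W(u)F])^2}{EF^2}\longrightarrow\frac{\varphi(z)^2}{p(1-p)}>z^2p,$$

uniformly in $c$. By the min-max principle, $\lambda_d\ge z^2p$ for large $L$ and then all sufficiently large $\Lambda$.

Finally, choose $z$ so that $p=\rho\,(1-1/\log(1/\rho))$. Then $z^2=2\log(1/\rho)-O(\log\log(1/\rho))$. For $\rho$ below a threshold depending only on $a/\sigma$, we have $e^{-za/\sigma}<1/\log(1/\rho)$, so the right side of (13) is strictly less than $\rho d$. Both assertions of the theorem therefore hold at finite $L$ and $\Lambda$. □

## References

Badel, L., Gerstner, W., and Richardson, M. (2006). Dependence of the spike-triggered average voltage on membrane response properties. *Neurocomputing*, 69:1062–1065.

Barnes, L., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21. arXiv:1902.02890.

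Bobkov, S. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163:1–28.

Bogachev, V. (1998). *Gaussian Measures*. AMS.

Brown, E., Barbieri, R., Ventura, V., Kass, R., and Frank, L. (2002). The time-rescaling theorem and its application to neural spike train data analysis. *Neural Computation*, 14:325–346.

Brunel, N., Chance, F., Fourcaud, N., and Abbott, L. (2001). Effects of synaptic noise and filtering on the frequency response of spiking neurons. *Physical Review Letters*, 86:2186–2189.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. *Lecture Notes in Control and Information Sciences*, 69:156–163.

Fotakis, D., Kalavasis, A., Kontonis, V., and Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. *COLT*.

Fourcaud-Trocmé, N., Hansel, D., van Vreeswijk, C., and Brunel, N. (2003). How spike generation mechanisms determine the neuronal response to fluctuating inputs. *Journal of Neuroscience*, 23:11628–11640.

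Kalavasis, A., Mehrotra, A., Zampetakis, M., Zhou, F., and Zhu, Z. (2026). Mean estimation from coarse data: characterizations and efficient algorithms. arXiv:2602.23341.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific Journal of Mathematics*, 9:1141–1164.

Lansky, P., Sacerdote, L., and Zucca, C. (2007). Optimum signal in a diffusion leaky integrate-and-fire neuronal model. *Mathematical Biosciences*, 207:261–274.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49:885–899.

Lindner, B. and Schimansky-Geier, L. (2001). Transmission of noise coded versus additive signals through a neuronal ensemble. *Physical Review Letters*, 86:2934–2937.

Paninski, L. (2006). The spike-triggered average of the integrate-and-fire cell driven by Gaussian white noise. *Neural Computation*, 18:2592–2616.

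Paninski, L., Pillow, J., and Simoncelli, E. (2004). Maximum likelihood estimation of a stochastic integrate-and-fire neural encoding model. *Neural Computation*, 16:2533–2561.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343.

Sukochev, F. and Zanin, D. (2021). Connes integration formula without singular traces. arXiv:2103.08817.

Toyoizumi, T., Aihara, K., and Amari, S. (2006). Fisher information for spike-based population decoding. *Physical Review Letters*, 97:098102.

Vilela, R. and Lindner, B. (2009). A comparative study of different integrate-and-fire neurons: spontaneous activity, dynamical response, and stimulus-induced correlation. *Physical Review E*, 80:031909.

Williams, D. (1974). Path decomposition and continuity of local time for one-dimensional diffusions, I. *Proceedings of the London Mathematical Society*, 28:738–768.
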